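# Sharp Attainable Accuracy of a Shrinking Projection Method for a Generalized Equilibrium Problem with a Relaxed Monotone Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Marino, and Wang studied a shrinking projection method for an equilibrium problem with a relaxed $\eta$-$\alpha$ monotone mapping on a bounded convex set. Their hypothesis $\alpha(z)+\alpha(-z)\ge0$ makes the mapping $\eta$-monotone. We weaken it to $\alpha(z)+\alpha(-z)\ge-2\varepsilon\|z\|^p$, $1<p<2$, keep fixed bounds on the control sequences, and assume that the subproblems are solvable. The method may then stop because its constraint set becomes empty. For the equilibrium problem alone, with subproblems solved to within $\delta$, its best residual has worst-case order exactly $\varepsilon^{2/(4-p)}+\delta^{2/3}$. Both terms are attained in the plane. With exact subproblems, another method reaches order $\varepsilon$, which is optimal among deterministic methods using a dimension-independent number of calls. When a common fixed point of nonexpansive mappings is also required, and a common solution exists, the order becomes $\varepsilon^{1/2}$, and the original method is optimal in the same sense.

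## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed, convex, and bounded. We normalize so that $\operatorname{diam}C\le2$, and we write $P_D$ for the metric projection onto $D$. Let $\Phi:C\times C\to\mathbb R$ be a bifunction. Let $A:C\to H$ be $\lambda$-inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\lambda\|Ax-Ay\|^2$.

Following Fang and Huang [2], a mapping $T:C\to H$ is called relaxed $\eta$-$\alpha$ monotone if
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y),\quad\forall x,y\in C,\tag{1.1}$$
where $\eta:C\times C\to H$ and $\alpha:H\to\mathbb R$ is positively homogeneous of degree $p>1$. The generalized equilibrium problem asks for $z\in C$ such that
$$\Phi(z,y)+\langle Tz,\eta(y,z)\rangle+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$
For $x\in C$ and $s>0$, let $R_s(x)$ be the set of $u\in C$ that solve the subproblem
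$$\Phi(u,y)+\langle Tu,\eta(y,u)\rangle+\langle Ax,y-u\rangle+\tfrac1s\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$
Thus $x$ solves (1.2) exactly when $x\in R_s(x)$.

Let $S_i:C\to C$, $i\ge1$, be nonexpansive, and let $F$ be the set of their common fixed points that solve (1.2). Wang, Marino, and Wang [1] proposed the scheme
$$\begin{gathered}
u_n\in R_{\lambda_n}(x_n),\qquad \tau_n=(1-\alpha_n)(1-\beta_n),\\
y_n=\alpha_nx_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)\beta_nS_ix_n+\tau_nu_n,\\
C_n=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\qquad D_n=\bigcap_{j\le n}C_j,\qquad x_{n+1}=P_{D_n}x_1.
\end{gathered}\tag{1.3}$$
Here $x_1\in C$, $1=\alpha_0>\alpha_1>\cdots>0$, $0<c<\beta_n<d<1$, and $0<a\le\lambda_n\le b<2\lambda$. Hence $\tau\le\tau_n\le1-c$ with $\tau=(1-\alpha_1)(1-d)$.

Theorem 3.1 of [1] asserts that $x_n\to P_Fx_1$ if $F\ne\emptyset$. Its hypotheses include monotonicity of $\Phi$, the identity $\eta(x,y)=-\eta(y,x)$, weak lower semicontinuity of $\alpha$, and condition (iv) of [1, Lemma 2.6], which reads $\alpha(x-y)+\alpha(y-x)\ge0$.

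The left side of (1.1) is symmetric in $x$ and $y$, so (iv) forces it to be nonnegative. The theorem therefore excludes every mapping that fails to be $\eta$-monotone. We ask what survives under the weaker condition
$$\alpha(x-y)+\alpha(y-x)\ge-2\varepsilon\|x-y\|^p,\quad\forall x,y\in C,\qquad1<p<2.\tag{1.4}$$
For $\eta(x,y)=x-y$, this admits any perturbation of a monotone mapping by a $(p-1)$-Hölder mapping with constant $\varepsilon$.

The shrinking projection method is due to Takahashi, Takeuchi, and Kubota [3], and the related CQ method to Nakajo and Takahashi [4]. Extensions to imperfect data usually arrange that every cut $C_n$ contains an exact solution. Solodov and Svaiter [5] do this by a relative error test, Strodiot, Vuong, and Nguyen [6] by assuming a Minty solution, and Kim and Xu [7] by enlarging the cuts. Kimura [8] allows nonsummable errors in the projection step, which leave the cuts valid. Pang [9] gives slow examples for Haugazeau's method with exact data. We know of no sharp estimate for the case in which the cuts themselves may remove solutions.

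Under (1.4) this does happen, and $D_n$ may even be empty. We then say that the run *stops* at $n$. In this paper, we determine the best residual that a run is guaranteed to reach. With exact subproblems, the worst-case orders as $\varepsilon\to0$ are as follows.

| Problem | Scheme (1.3) | Best deterministic method with a dimension-independent number of calls |
|---|---|---|
| (1.2) alone | $\varepsilon^{2/(4-p)}$ | $\varepsilon$ |
| (1.2) and fixed points, $F\neq\emptyset$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ |

The main result is the exponent $2/(4-p)$. Keeping an exact solution in the cuts gives only the exponent $1/2$. We instead keep a regularized point, which plays the role of a point on Browder's approximating curve [10]. For the lower bound, we show that tilting one cut of depth $\omega$ can move the iterate sideways by about $\sqrt\omega$, far enough for the residual to reverse direction.

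The same arguments cover errors in the subproblem. When all $S_i=I$, we therefore study the following more general form of (1.3):
$$\begin{gathered}
\hat u_n\in R_{\lambda_n}(x_n),\qquad u_n\in C,\qquad\|u_n-\hat u_n\|\le\delta,\qquad r_n=x_n-u_n,\\
y_n=x_n-\tau_nr_n,\qquad C_n,\ D_n,\ x_{n+1}\text{ as in (1.3)}.
\end{gathered}\tag{1.5}$$
In (1.5) we allow any $\tau_n\in[\tau,1-c]$, with $\tau,c>0$, and any $\lambda_n\in[a,b]$, with $0<a\le b\le2\lambda$.

## 2. Preliminaries

Our standing assumptions are (1.1), (1.4), and
$$\Phi(x,y)+\Phi(y,x)\le0,\qquad\eta(x,y)=-\eta(y,x),\qquad R_s(x)\ne\emptyset\quad(x,y\in C,\ s\in[a,b]).$$
Minima over $n\le N$ run over those $n$ for which $x_n$ is defined. We put $D_0=C$ and write $r_n=x_n-u_n$ for both schemes. Since $x_n=P_{D_{n-1}}x_1$,
$$\langle x_n-x_1,z-x_n\rangle\ge0,\quad\forall z\in D_{n-1}.\tag{2.1}$$
For (1.5), the cuts take the form
$$C_n=\{z\in C:\langle r_n,x_n-z\rangle\ge\tfrac12\tau_n\|r_n\|^2\}.\tag{2.2}$$

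**Definition 2.1.** An *$\varepsilon$-example* is a problem with the following properties:

- $C$ is the closed unit ball, $\Phi=0$, $A=0$, and $\eta(x,y)=x-y$;
- $T$ is Lipschitz, has finite-dimensional range, and has a zero in $C$;
- (1.1) holds with $\alpha(z)=-\varepsilon\|P_Ez\|^p$ for a finite-dimensional subspace $E$.

This $\alpha$ is weakly continuous, so an $\varepsilon$-example satisfies all hypotheses of [1, Theorem 3.1] on $\Phi,A,T,\eta,\alpha$ except (iv). Its subproblem is the equation $u=P_C(x-sTu)$, which is solvable by Brouwer's theorem.

**Definition 2.2.** A *call* specifies $x\in C$ and $s\in[a,b]$. It returns $Tx$, a point of $R_s(x)$, and $Sx$ if a nonexpansive mapping $S$ is part of the problem. An *$N$-call method* is a deterministic rule that knows $C,p,\varepsilon$, accesses $T$ and $S$ only through at most $N$ adaptive calls, and outputs a point of $C$.

**Lemma 2.3.** *Let $u\in R_s(x)$ and $u'\in R_{s'}(x')$, and put $r=x-u$, $r'=x'-u'$. Then*
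$$\begin{aligned}
\Big\langle\frac rs-\frac{r'}{s'},u-u'\Big\rangle&\ge\langle Ax-Ax',u-u'\rangle-\varepsilon\|u-u'\|^p\\
&\ge-\frac{\|r-r'\|^2}{4\lambda}-\varepsilon\|u-u'\|^p.
\end{aligned}\tag{2.3}$$

*Proof.* Test the first subproblem with $y=u'$ and the second with $y=u$, and add. The terms containing $\Phi$ have a nonpositive sum. Those containing $T$ sum to $-\langle Tu-Tu',\eta(u,u')\rangle$, which is at most $\varepsilon\|u-u'\|^p$ by symmetry, (1.1), and (1.4). This gives the first inequality.

For the second, write $u-u'=(x-x')-(r-r')$ and use $\lambda t^2-t\|r-r'\|\ge-\|r-r'\|^2/(4\lambda)$ with $t=\|Ax-Ax'\|$. □

The next estimate is the usual one for hybrid methods; compare [1, (3.6)].

**Lemma 2.4.** *If $x_{N+1}$ is defined in (1.3) or (1.5), then $\sum_{n\le N}\|x_n-y_n\|^2\le16$.*

*Proof.* As $x_{n+1}\in C_n$, we have $\|x_n-y_n\|\le2\|x_{n+1}-x_n\|$. By (2.1),
$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2.$$
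Sum over $n$. □

We now construct the regularized point. The minimax argument is of the kind used by Debrunner and Flor [11].

**Lemma 2.5.** *Let $\hat u_j\in R_{\lambda_j}(x_j)$ and $\hat r_j=x_j-\hat u_j$ for $j\le n$. Let $\mu>0$ satisfy $\mu\ge\varepsilon^{2/(4-p)}$. Then there is $w\in C$ such that, for all $j\le n$,*
$$\frac{\langle\hat r_j,\hat u_j-w\rangle}{\lambda_j}\ge2\mu\langle\hat u_j-x_1,w-\hat u_j\rangle+\mu\|\hat u_j-w\|^2-\frac{\|\hat r_j\|^2}{4\lambda}-\frac{\mu^2}2.\tag{2.4}$$

*Proof.* For $t\ge0$,
$$\varepsilon t^p\le(\mu t^2)^{p/2}(\mu^2)^{1-p/2}\le\mu t^2+\mu^2.$$
Let $f_j(w)$ be the left side of (2.4) minus the right side. This function is concave and continuous. Given a probability vector $\pi$, put $\bar u=\sum_j\pi_j\hat u_j$ and $V=\sum_j\pi_j\|\hat u_j-\bar u\|^2$. By (2.3),
$$\begin{aligned}
\sum_j\pi_j\Big\langle\frac{\hat r_j}{\lambda_j},\hat u_j-\bar u\Big\rangle
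&=\frac12\sum_{j,k}\pi_j\pi_k\Big\langle\frac{\hat r_j}{\lambda_j}-\frac{\hat r_k}{\lambda_k},\hat u_j-\hat u_k\Big\rangle\\
&\ge-\sum_j\pi_j\frac{\|\hat r_j\|^2}{4\lambda}-\mu V-\frac{\mu^2}2.
\end{aligned}$$
Also $\sum_j\pi_j\langle\hat u_j-x_1,\bar u-\hat u_j\rangle=-V$. Hence $\sum_j\pi_jf_j(\bar u)\ge0$ for every $\pi$. The minimax theorem on the compact convex set $\operatorname{co}\{\hat u_1,\dots,\hat u_n\}$ gives a point $w$ with $\min_jf_j(w)\ge0$. □

**Lemma 2.6** (Benyamini and Sternfeld [12]). *Let $B$ be the closed unit ball of $\ell_2$. There are constants $L_0\ge1$, $c_0>0$ and an $L_0$-Lipschitz mapping $f:B\to B$ such that $\|z-fz\|\ge c_0$ for all $z\in B$.*

## 3. Main Results

We first treat the equilibrium problem alone.

**Theorem 3.1.** *Under the standing assumptions, every run of (1.5) satisfies*
$$\min_{n\le N}\|x_n-u_n\|\le K\big(\varepsilon^{2/(4-p)}+\delta^{2/3}+N^{-1/2}\big),\quad\forall N\ge1,$$
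*where $K=\max\{4/\tau,\ (34b+1+\frac1{2a})/c\}$. In particular, a run that stops has already produced a residual of at most $K(\varepsilon^{2/(4-p)}+\delta^{2/3})$.*

*Proof.* Put $\mu=\varepsilon^{2/(4-p)}+\delta^{2/3}+N^{-1/2}$, and suppose that $\|r_n\|>K\mu$ for every defined $n\le N$. Since $\|r_1\|\le2$, we have $\mu<1$. Hence $\delta\le\mu$ and $\delta^2\le\mu^3$.

*Step 1. The run does not stop at any $n\le N$.*

Let $x_n$ be defined, and take $w$ from Lemma 2.5. We show by induction that $w\in D_j$ for $j\le n$. Suppose that $w\in D_{j-1}$. By (2.1),
$$\begin{aligned}
\langle\hat u_j-x_1,w-\hat u_j\rangle&=\langle x_j-x_1,w-x_j\rangle+\langle x_j-x_1,\hat r_j\rangle-\langle\hat r_j,w-\hat u_j\rangle\\
&\ge-4\|\hat r_j\|.
\end{aligned}$$
Write $t=\|\hat u_j-w\|$. Since $a\le\lambda_j\le b\le2\lambda$, inequality (2.4) yields
$$\langle\hat r_j,\hat u_j-w\rangle\ge a\mu t^2-\tfrac12\|\hat r_j\|^2-8b\mu\|\hat r_j\|-\tfrac b2\mu^2.$$
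Moreover, $\|r_j-\hat r_j\|\le\delta$ and $x_j-w=\hat r_j+(\hat u_j-w)$, so
$$\langle r_j,x_j-w\rangle\ge\langle r_j,\hat r_j\rangle+\langle\hat r_j,\hat u_j-w\rangle-\delta t.$$
We combine these two inequalities with
$$\langle r_j,\hat r_j\rangle-\tfrac12\|\hat r_j\|^2\ge\tfrac12\|r_j\|^2-\tfrac12\mu^2,\qquad a\mu t^2-\delta t\ge-\frac{\mu^2}{4a},\qquad\|\hat r_j\|\le\|r_j\|+\mu.$$
The result is
$$\langle r_j,x_j-w\rangle\ge\tfrac12\|r_j\|^2-8b\mu\|r_j\|-\Big(9b+\frac12+\frac1{4a}\Big)\mu^2\ge\frac{1-c}2\|r_j\|^2,$$
where the last inequality uses $\mu<\|r_j\|/K$. By (2.2), $w\in C_j$. Thus $w\in D_n$, and $x_{n+1}$ is defined.

*Step 2. The contradiction.*

By Step 1 and Lemma 2.4,
$$16\ge\sum_{n\le N}\tau_n^2\|r_n\|^2>N\tau^2K^2\mu^2\ge16,$$
which is impossible. The last assertion follows by letting $N\to\infty$. □

Neither exponent in the error terms can be increased, whatever admissible control sequences are used.

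**Theorem 3.2.** *There are $\kappa,\varepsilon_0>0$, depending only on $a,b,\tau$, with the following property. Let $H=\mathbb R^2$ and $x_1=0$, and let the sequences $\lambda_n\in[a,b]$ and $\tau_n\in[\tau,1)$ be given.*

1. *For $0<\varepsilon\le\varepsilon_0$, there is an $\varepsilon$-example for which (1.5) with $\delta=0$ has a unique run. This run stops, and all its residuals satisfy $\|r_n\|\ge\kappa\varepsilon^{2/(4-p)}$.*
2. *For $0<\delta\le\varepsilon_0$, there is a $0$-example in which $T$ is the gradient of a convex function, and a run of (1.5) that stops with $\|r_n\|\ge\kappa\delta^{2/3}$ for all its residuals.*

*Proof.* Let $\omega>0$ be small. Every smallness requirement below depends only on $a,b,\tau$. Put
$$k=\Big\lceil\frac{4b}{a\tau}\Big\rceil,\qquad L=\frac{16(2b+1)}{a\tau},\qquad h=\sqrt{\frac{a\tau\omega}2},\qquad\gamma=\Big(1-\frac1{2k}\Big)\omega,$$
$$e=(0,1),\qquad v=(h,1),\qquad\nu=(Lh,1).$$
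Note that $Lh^2=8(2b+1)\omega$.

*Step 1. Choice of the cut to be tilted.*

Define
$$t_1=0,\qquad t_{j+1}=t_j+\tfrac12\tau_j\lambda_j\omega,\qquad M_j=\max_{i\le j}(t_i+\lambda_i\omega).$$
Let $m_0$ be the first index with $t_{m_0}\ge1/4$. Then $M_{m_0}\le t_{m_0}+b\omega$ and $M_{m_0+k}\ge t_{m_0}+2b\omega$. Hence some $m\in(m_0,m_0+k]$ satisfies
$$t_m+\lambda_m\omega=M_m\ge M_{m-1}+b\omega/k.$$
For small $\omega$ we have $1/4\le t_m\le1/3$. Set
$$\xi=\langle\nu,t_me+\lambda_m\gamma v\rangle=t_m+\lambda_m\gamma(1+Lh^2).$$
Then $\xi\ge M_{m-1}+b\omega/(2k)$.

*Step 2. Definition of $T$.*

Let $G:\mathbb R\to[-\omega,\omega]$ equal $-\omega$ on $(-\infty,M_{m-1}]$, $-\gamma$ at $\xi$, and $\omega$ on $[\xi+\omega,\infty)$, and let it be affine on the two remaining intervals. It is nondecreasing and $\Lambda$-Lipschitz, where $\Lambda=\max\{2,1/b\}$.

Let $\psi:[-\omega,\omega]\to[-\omega,\omega]$ be the identity on $[-\gamma,\omega]$ and affine on $[-\omega,-\gamma]$, with $\psi(-\omega)=0$. It is $2k$-Lipschitz. Define
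$$g(z)=G(\langle\nu,z\rangle),\qquad Tz=\big(h\,\psi(g(z)),\ g(z)\big).$$
Then $T$ is Lipschitz and vanishes at some point $te\in C$ with $\xi\le t\le\xi+\omega$. Furthermore,
$$Tz=\begin{cases}-\omega e,&\langle\nu,z\rangle\le M_{m-1},\\-\gamma v,&\langle\nu,z\rangle=\xi,\\\omega v,&\langle\nu,z\rangle\ge\xi+\omega.\end{cases}\tag{3.1}$$

*Step 3. $T$ is relaxed monotone.*

Let $\Delta$ denote differences between two points $z,z'$, and let $\Delta z_1$ be the first coordinate of $\Delta z$. The second coordinate is $\Delta\langle\nu,z\rangle-Lh\,\Delta z_1$, and $\Delta g\,\Delta\langle\nu,z\rangle\ge(\Delta g)^2/\Lambda$. With $L'=L+2k$, we get
$$\langle\Delta T,\Delta z\rangle\ge(\Delta g)^2/\Lambda-L'h|\Delta g||\Delta z_1|.$$
If the right side is negative, then
$$|\Delta g|\le\min\{2\omega,\Lambda L'h|\Delta z_1|\}\le(2\omega)^{2-p}(\Lambda L'h|\Delta z_1|)^{p-1}.$$
Consequently, in all cases,
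$$\langle\Delta T,\Delta z\rangle\ge-2\Lambda L'^2\omega^{2-p}h^p\|\Delta z\|^p\ge-K_1\omega^{(4-p)/2}\|\Delta z\|^p,\tag{3.2}$$
where $K_1=2\Lambda L'^2\max\{1,a\}$.

*Step 4. The subproblem has one solution when $\|x\|\le1/2$.*

For small $\omega$ we have $b\sup\|T\|\le1/2$, so the subproblem reduces to $u+\lambda_jTu=x$. Two solutions would satisfy
$$\Delta\langle\nu,u\rangle=-\lambda_j\big(Lh^2\Delta\psi(g)+\Delta g\big).$$
Multiplying by $\Delta g$ gives $0\le-\lambda_j(1-2kLh^2)(\Delta g)^2$. For small $\omega$ this forces $\Delta g=0$, and hence $\Delta u=0$.

*Step 5. The run.*

For $j<m$, induction using (3.1) and (2.2) gives
$$x_j=t_je,\qquad u_j=(t_j+\lambda_j\omega)e,\qquad D_j=\{z\in C:\langle e,z\rangle\ge t_{j+1}\}.$$
Thus $x_m=t_me$. By the definition of $\xi$, we have $u_m=x_m+\lambda_m\gamma v$, and so
$$C_m=\{z\in C:\langle v,z\rangle\ge\ell\|v\|^2\},\qquad\ell=\frac{t_m}{1+h^2}+\frac{\tau_m\lambda_m\gamma}2.$$
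Here $\ell\ge t_m-h^2/2+a\tau\omega/4=t_m$, and $\|\ell v\|\le1/2$ for small $\omega$. The point $\ell v$ of least norm in $C_m$ therefore lies in $D_{m-1}$. Hence $x_{m+1}=\ell v$.

Consider $u=(\ell-\lambda_{m+1}\omega)v$. For small $\omega$ we have $t_m-2b\omega\ge1/8$, and then
$$\langle\nu,u\rangle-\xi\ge(t_m-2b\omega)(1+Lh^2)-t_m\ge\frac{Lh^2}8-2b\omega=\omega.$$
By (3.1), $Tu=\omega v$. Thus $u_{m+1}=u$ and $r_{m+1}=\lambda_{m+1}\omega v$. By (2.2), every $z\in C_{m+1}$ satisfies $\langle v,z\rangle<\ell\|v\|^2$, so $C_m\cap C_{m+1}=\emptyset$.

The run stops at $m+1$, and all its residuals are at least $a\omega/2$. In view of (3.2), the choice $\omega=(\varepsilon/K_1)^{2/(4-p)}$ proves (1).

*Step 6. Proof of (2).*

Let $T_0z=g(z)\nu$. This is the gradient of the convex function $z\mapsto\int_0^{\langle\nu,z\rangle}G$. It has the same zeros as $g$, and $\|Tz-T_0z\|\le(1+L)h\omega$.

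Let $J_j$ be the resolvent of $\lambda_j(T_0+N_C)$, where $N_C$ is the normal cone. It is nonexpansive, and the points of Step 5 satisfy $u_j=J_j\big(x_j+\lambda_j(T_0-T)u_j\big)$. Hence
$$\|u_j-J_jx_j\|\le b(1+L)h\omega=K_2\omega^{3/2},$$
where $K_2$ depends only on $a,b,\tau$. For $\omega=(\delta/K_2)^{2/3}$, the same sequence is therefore a run of (1.5) for $T_0$ with errors at most $\delta$. □

Thus (iv) cannot be replaced by (1.4) in [1, Theorem 3.1] for any $\varepsilon>0$: the sequence need not even be defined.

We next determine how much a different method can gain. The upper bound adapts the recursive regularization of Allen-Zhu [13]; see also [14] for anchored iterations with mildly expansive mappings. The lower bound uses a resisting oracle in the sense of [15].

**Theorem 3.3.**

1. *Let the standing assumptions hold with $\varepsilon>0$, and let $U$ be any selection of $R_a$. There is a method that evaluates $U$ at most $K/\varepsilon$ times and returns $x$ with $\|x-Ux\|\le K\varepsilon$. Here $K$ depends only on $p$ and $a$.*
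2. *Let $H=\ell_2$ and $0<\varepsilon\le1/b$. For every $N$ and every $N$-call method, there is an $\varepsilon$-example with single-valued $R_a$ on which the output $x$ satisfies $\|x-R_a(x)\|\ge ac_0\varepsilon/(2L_0)$.*

*Proof. Step 1. The method.*

Put $\bar\varepsilon=a\varepsilon$. Since $I-aA$ is nonexpansive, the first inequality in (2.3) gives
$$\|Ux-Ux'\|\le\|x-x'\|+\bar\varepsilon\|Ux-Ux'\|^{p-1}.$$
If $\|x-x'\|\le t$ and $\bar\varepsilon t^{p-2}\le1/2$, this forces $\|Ux-Ux'\|\le2t$. Under these two conditions, therefore,
$$\|Ux-Ux'\|\le\|x-x'\|+2\bar\varepsilon t^{p-1}.\tag{3.3}$$

Let $\varrho_k=2^{1-k}$, $\sigma_0=0$, and $\sigma_{k+1}=48\bar\varepsilon\varrho_k^{p-2}$. Let $J$ be the largest index with $\sigma_J\le1/2$. Start with $V_0=U$ and any $z_0\in C$. For $k<J$, set
$$s_k=\frac{\sigma_{k+1}-\sigma_k}{1-\sigma_k},\qquad V_{k+1}=(1-s_k)V_k+s_kz_k,$$
$$n_k=\Big\lceil\frac4{\sigma_{k+1}}\Big\rceil,\qquad z_{k+1}=V_{k+1}^{\,n_k}z_k.$$
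The output is $z_J$. The number of evaluations is at most $\frac5{48\bar\varepsilon}\sum_{k\ge0}\varrho_k^{2-p}$.

We have $0<s_k\le\sigma_{k+1}$, and $V_k-(1-\sigma_k)U$ is constant. By (3.3), whenever $k<J$ and $\|x-x'\|\le6\varrho_k$,
$$\|V_{k+1}x-V_{k+1}x'\|\le(1-\sigma_{k+1})\|x-x'\|+\tfrac14\sigma_{k+1}\varrho_k.\tag{3.4}$$

*Step 2. For $k\le J$, the $V_k$-orbit of $z_k$ stays within $\varrho_k$ of $z_k$.*

This is clear for $k=0$. Assume it for some $k<J$, and let $d_n=\|V_{k+1}^nz_k-V_k^nz_k\|$. We have $V_{k+1}x-V_kx=s_k(z_k-V_kx)$. So, as long as $d_n\le2\varrho_k$, inequality (3.4) gives
$$d_{n+1}\le(1-\sigma_{k+1})d_n+\tfrac54\sigma_{k+1}\varrho_k\le2\varrho_k.$$
Hence the $V_{k+1}$-orbit of $z_k$ stays within $3\varrho_k$ of $z_k$. Applying (3.4) $n_k$ times to pairs of points of this orbit, we obtain
$$\|V_{k+1}^iz_{k+1}-z_{k+1}\|\le\big(6\exp(-4)+\tfrac14\big)\varrho_k\le\varrho_{k+1},\quad\forall i\ge0.$$

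*Step 3. Proof of (1).*

Let $x=z_J$. Step 2 shows that $\|x-V_Jx\|\le\varrho_J$ and $\|x-z_k\|\le\sum_{j\ge k}3\varrho_j=6\varrho_k$. Expanding the definition of $V_J$ gives
$$x-V_Jx=(1-\sigma_J)(x-Ux)+\sum_{k<J}\pi_k(x-z_k),\qquad0\le\pi_k\le\sigma_{k+1}.$$
The inequality $\sigma_{J+1}>1/2$ implies $\varrho_J\le192\bar\varepsilon$. Therefore
$$\tfrac12\|x-Ux\|\le192\bar\varepsilon+288\bar\varepsilon\sum_{k\ge0}\varrho_k^{p-1}.$$
The series converges because $p>1$.

*Step 4. Proof of (2).*

Take $f$ from Lemma 2.6, and put $\sigma=\varepsilon/(2L_0)$ and $T_0=\sigma(I-f)$. For $x\in C$ and $s\in[a,b]$, the contraction principle gives $u\in C$ with $u=(x+s\sigma fu)/(1+s\sigma)$. Then $u+sT_0u=x$, so $u$ solves the subproblem for $T_0$, and $\|x-u\|\ge a\sigma c_0$.

Run the method with these answers, and add one call at its output with $s=a$. Let $E$ be the span of all the query points and answers, and set $T=P_ET_0P_E$. Then
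$$\langle Tz-Tz',z-z'\rangle\ge-\tfrac\varepsilon2\|P_E(z-z')\|^2\ge-\varepsilon\|P_E(z-z')\|^p.$$
Thus $I+sT$ is strongly monotone, and the subproblems for $T$ have unique solutions. A Brouwer fixed point of $P_Ef$ in $C\cap E$ is a zero of $T$, so $T$ defines an $\varepsilon$-example.

At each recorded call, $x$, $u$, $T_0x$, and $T_0u=(x-u)/s$ all lie in $E$. Hence $T$ gives the same answers as $T_0$, and the method returns the same output. □

When nonexpansive mappings are present, no such gain is possible. For (1.3), put
$$\rho_n^2=\|x_n-u_n\|^2+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)\|x_n-S_ix_n\|^2.$$

**Theorem 3.4.**

1. *Let the standing assumptions hold and let $F\neq\emptyset$. Every run of (1.3) satisfies $\min_{n\le N}\rho_n\le K(\varepsilon^{1/2}+N^{-1/4})$, where $K$ depends only on $b,c,\tau,\lambda$.*
2. *Let $0<\varepsilon\le1$ and $\kappa=\min\{1/4,a/10\}$. There are a planar $\varepsilon$-example with affine $T$ and an orthogonal projection $S$ such that, with all $S_i=S$ and $x_1=0$, we have $F\ne\emptyset$ and $\rho_n\ge\kappa\sqrt{(1-\alpha_1)\varepsilon}$ for every defined $n$.*
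3. *Let $\varepsilon,\kappa$ be as in (2), and let $H=\ell_2$. For every $N$ and every $N$-call method, there are an $\varepsilon$-example with affine $T$ and an orthogonal projection $S$, having a common solution, on which the output $x$ satisfies $\max\{\|x-u\|,\|x-Sx\|\}\ge\kappa\sqrt\varepsilon$ for $u\in R_a(x)$.*

*Proof. Step 1. Proof of (1).*

Let $q\in F$. Lemma 2.3 with $x'=u'=q$ gives
$$\|u_n-q\|^2\le\|x_n-q\|^2-\Big(1-\frac b{2\lambda}\Big)\|r_n\|^2+8b\varepsilon.$$
For convex weights $\pi_k$ we have
$$\Big\|\sum_k\pi_kz_k\Big\|^2=\sum_k\pi_k\|z_k\|^2-\sum_{k<l}\pi_k\pi_l\|z_k-z_l\|^2.$$
Apply this to $y_n-q$, and keep only the cross terms between $u_n$ and the points $S_ix_n$. Since $\|x_n-S_ix_n\|^2\le2\|r_n\|^2+2\|u_n-S_ix_n\|^2$, we obtain
$$\|y_n-q\|^2\le\|x_n-q\|^2-\tau_n(\sigma\rho_n^2-8b\varepsilon),\qquad\sigma=\min\Big\{\frac13\Big(1-\frac b{2\lambda}\Big),\frac c2\Big\}.$$
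If $\sigma\rho_n^2<16b\varepsilon$ for some defined $n\le N$, we are done. Otherwise $q\in D_N$, and
$$\tfrac12\tau\sigma\rho_n^2\le\|x_n-q\|^2-\|y_n-q\|^2\le4\|x_n-y_n\|,\quad n\le N.$$
By Lemma 2.4, $\|x_n-y_n\|\le4/\sqrt N$ for some $n\le N$. This proves (1).

*Step 2. The example.*

Let $e,v$ be orthonormal, let $\theta=\sqrt\varepsilon$, and define
$$Tz=\big(\langle z,e\rangle+\theta\langle z,v\rangle-\theta\big)e,\qquad Sz=z-\langle z,e\rangle e.$$
Then $Tv=0$ and $Sv=v$. For $z,z'\in C$,
$$\langle Tz-Tz',z-z'\rangle\ge-\tfrac\varepsilon4\langle z-z',v\rangle^2\ge-\varepsilon|\langle z-z',v\rangle|^p.$$
So $T$ defines an $\varepsilon$-example.

Let $x\in C\cap v^\perp$, $s\in[a,b]$, and $u\in R_s(x)$. Since $u=P_C(x-sTu)$, we have $u\in\operatorname{span}\{x,e\}$. Thus $u$ is the unique solution of the subproblem for the monotone mapping $T_0z=(\langle z,e\rangle-\theta)e$, which does not involve $v$.

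Put $t=\theta-\langle u,e\rangle$. Testing the subproblem with $y=(1-\theta^2)Su+\theta e\in C$ gives
$$at^2\le\|x-u\|(\theta^2+|t|).$$
If $\|x-u\|$ and $\|x-Sx\|$ are both at most $\theta/4$, then $\theta/2\le t\le3\theta/2$, and so $\|x-u\|\ge a\theta/10$. In all cases,
$$\max\{\|x-u\|,\|x-Sx\|\}\ge\kappa\theta,\quad\forall x\in C\cap v^\perp.\tag{3.5}$$

*Step 3. Proof of (2) and (3).*

In the plane, suppose that $x_1,\dots,x_n\in\mathbb Re$. Then $y_1,\dots,y_n\in\mathbb Re$, and $D_n$ is symmetric about $\mathbb Re$. Hence $x_{n+1}\in\mathbb Re$ whenever it is defined, and (3.5) proves (2).

In $\ell_2$, answer the calls using $T_0$ and $S$. Afterwards choose $v$ orthogonal to $e$, to all query points, and to the output. By Step 2, $T$ gives the same answers, and (3.5) proves (3). □

Theorems 3.1 and 3.2 also give the attainable accuracy of the classical methods for one nonexpansive mapping evaluated with errors.

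**Corollary 3.5.** *Let $S:C\to C$ be nonexpansive. Let $y_n=(1-\tau_n)x_n+\tau_nu_n$, where $\tau\le\tau_n\le1-c$, $u_n\in C$, and $\|u_n-Sx_n\|\le\delta$. Define $x_{n+1}$ either by the shrinking projection rule in (1.3) or by the CQ rule*
$$x_{n+1}=P_{C_n\cap Q_n}x_1,\qquad Q_n=\{z\in C:\langle x_n-x_1,z-x_n\rangle\ge0\}.$$
*Then*
$$\min_{n\le N}\|x_n-Sx_n\|\le K(\delta^{2/3}+N^{-1/2}),$$
*where $K$ depends only on $\tau$ and $c$. For both rules, the order $\delta^{2/3}$ is sharp as $\delta\to0$, even for proximal mappings on the unit disc.*

*Proof.* Take $\Phi=0$, $T=0$, $A=I-S$, $\lambda=1/2$, and $\lambda_n=1$. Then $R_1=S$, and Theorem 3.1 applies with $\varepsilon=0$. The bound is trivial for $\delta>1$, and otherwise $\delta\le\delta^{2/3}$. For sharpness, use Theorem 3.2(2) with $\lambda_n=1$ and let $S$ be the resolvent in that example.

For the CQ rule, put $D_n=C_n\cap Q_n$. The proof of Theorem 3.1 uses only the inclusions $D_{n-1}\cap C_n\subset D_n\subset Q_n\cap C_n$, which remain true. In the example, $Q_j=\{z\in C:\langle e,z\rangle\ge t_j\}$ for $2\le j\le m$, and $Q_{m+1}=C_m$. The two rules therefore generate the same points and stop at the same index. □

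*Remark 3.6.* The scope of these results is as follows.

(i) The upper bounds for (1.3) and (1.5) concern the best iterate, whereas the lower bounds hold for every iterate of the runs constructed.

(ii) The bounds on the control sequences are fixed, as in [1]. We do not determine the accuracy when $\tau$ tends to zero with $\varepsilon$.

(iii) Theorems 3.3(2) and 3.4(3) concern deterministic methods in infinite dimension, and the example may depend on the method and on $N$.
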